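# The Price of Switching Workers in the Online Generalized Magician's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Magician's Problem with Multiple Workers (GMPMW), the OWA algorithm of Wu et al. has competitive ratio at least $\alpha_0(1-K^{-1/2})$. Here $K$ is the budget, and $\alpha_0$ depends on the reward intervals of the $L\ge2$ workers. OWA redraws the worker for every task. We determine how far the number of worker switches can be reduced. Allow $s$ switches in expectation, and measure the loss relative to $\alpha_0$. For *balanced* reward intervals, which include identical intervals and intervals that all start at zero, the optimal loss is $\Theta(1/(s+1)+K^{-1/2})$, uniformly in $L$. A loss of order $K^{-1/2}$ therefore takes $\Theta(\sqrt K)$ switches. If all intervals start at zero and the workers have a fixed, known cost ranking, the optimal loss is $(2\ln2-1+o(1))(1-1/L)/s$ for $1\ll s\ll\sqrt K$. For any fixed unbalanced intervals, $O(\log K)$ switches suffice, and this order is necessary for almost every choice of intervals. If all mean costs are known in advance, two switches suffice.

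## 1 INTRODUCTION

The Generalized Magician's Problem (GMP) [Alaei et al., 2013] asks a decision maker to accept or reject tasks with random costs under a hard budget. Wu et al. [2025] introduced GMPMW, in which each accepted task must also be given to one of several workers. Their Online Worker Assignment (OWA) algorithm is asymptotically optimal when all reward lower bounds are zero.

OWA draws a fresh worker for each accepted task, so its number of switches can grow linearly with the number of tasks. In the motivating application, workers are machine learning models on an edge device, and a switch may mean loading another model.

The budget assumption of GMPMW makes switching hard to avoid. It says that the *average* worker can afford all tasks, while an individual worker may need nearly $L$ times the budget. The algorithm must therefore mix workers within a single run, without knowing which of them will be expensive later.

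In this paper, we prove lower bounds on the switching needed to retain OWA's guarantee. We match them with the Reflected Worker Assignment (RWA) algorithm. Throughout, the adversary is oblivious, $s$ bounds the expected number of switches, and loss is relative to the large-budget limit $\alpha_0$ of OWA's guarantee.

**Main Results:**

- For balanced reward intervals (Definition 2), the optimal loss is $\Theta(1/(s+1)+K^{-1/2})$, with absolute constants (Theorems 1 and 2). This covers the whole regime in which Wu et al. prove optimality.
- For zero reward lower bounds and a fixed, known cost ranking, we find the sharp constant. The optimal loss is asymptotic to $(2\ln2-1)(1-1/L)/s$ when $s\to\infty$ and $s=o(\sqrt K)$ (Theorem 3).
- For every unbalanced choice of intervals, the loss due to switching decays exponentially in $s$. For almost every choice, it cannot decay faster than exponentially (Theorem 4).
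- If the mean costs are announced in advance, two switches give loss at most $K^{-1/2}$ for all intervals (Theorem 5). The lower bounds thus come from online arrival.

## 2 RELATED WORK

### 2.1 GMP AND GMPMW

Alaei et al. [2013] obtained the ratio $1-K^{-1/2}$ for GMP, and we use their algorithm as a subroutine. For zero-one costs, see Alaei [2014] and the tight guarantees of Jiang et al. [2022]. The closest work to ours is Wu et al. [2025]. None of these papers limits changes of worker.

### 2.2 ONLINE DECISIONS WITH LIMITED SWITCHES

Kalai and Vempala [2005] couple successive random choices so that they rarely change. Altschuler and Talwar [2018] determine, up to logarithmic factors, the regret of experts and bandit problems under a switching budget. Our Theorem 2 uses the batching of random losses familiar from that literature. Those algorithms control regret, whereas GMPMW requires both prescribed assignment probabilities and a budget that holds on every run.

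Simchi-Levi et al. [2019] combine knapsack and switching constraints under stationary distributions, where $\Theta(\log\log T)$ switches are needed to learn at the optimal rate. Our cost distributions change adversarially, and the difficulty persists although each is disclosed on arrival.

### 2.3 SPLITTING AND ROUNDING

Alon and Graur [2020] study deterministic online consensus halving. For two measures and error $\varepsilon$, they prove that $\Omega(1/\varepsilon)$ cuts are needed and that $O(1/\varepsilon^2)$ suffice. We also split a stream evenly, but with randomization, marginal constraints and rejections.

Our routing rule resembles the lifted Markov chains of Diaconis et al. [2000]. Theorem 4 shifts weight away from the uniform choice only as gains accumulate, an idea from Even-Dar et al. [2008]. Theorem 5 uses two-point decompositions [Walker, 1977] and systematic sampling [Madow, 1949].

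## 3 THE MAGICIAN'S PROBLEM WITH LIMITED SWITCHES

### 3.1 PROBLEM FORMULATION

There are $L\ge2$ workers and a budget $K\ge1$, which we take to be an integer. The known *reward profile* is the box $\mathcal U=\prod_l[\underline u_l,\overline u_l]$, where $0\le\underline u_l\le\overline u_l$ and $\overline u_l>0$.

Task $t\in[T]$ has a reward vector $u_t\in\mathcal U$. Its cost under worker $l$ is $r_{t,l}\in(0,1]$, with a continuous density and mean $m_{t,l}$. Costs are independent across tasks. As in Wu et al., we assume
$$\sum_t\overline m_t\le K,\qquad \overline m_t=\frac1L\sum_l m_{t,l}.$$

Each task is irrevocably rejected or assigned to one worker. An assigned task is *completed*, and earns its reward, if its cost fits in the remaining budget. A *switch* occurs when two successive assigned tasks go to different workers. Rejections do not count as switches.

### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

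The adversary fixes $T$, the rewards and the cost distributions before play. The distributions of a task are revealed on arrival. Its realized cost and reward are revealed after assignment, and only for the chosen worker.

An algorithm is $\alpha$-competitive if its expected reward is at least $\alpha$ times the largest offline optimum over all cost realizations. This benchmark is at most $\sum_t\|u_t\|$, where $\|\cdot\|$ is the maximum norm. Equality holds if all cost densities are positive on $(0,1)$.

Let $v^l$ have coordinate $\overline u_l$ at $l$ and $\underline u_j$ at every $j\ne l$. For $p\ge0$, put
$$F(p)=\min_{v\in\mathcal U\setminus\{0\}}\frac{p\cdot v}{\|v\|}=\min_l\frac{p\cdot v^l}{\overline u_l}=\min_l\frac{p\cdot v^l}{\|v^l\|}.$$
The equalities follow by writing $1/\|v\|=\min_l1/v_l$ and exchanging minima. The function $F$ is concave, monotone and homogeneous, and it is the objective of OWA's program $\mathtt P_1$.

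Let $\pi=(1/L,\dots,1/L)$ and $\alpha_0=F(\pi)$. The program $\mathtt P_1$ requires $p\le\pi$ and admits $p=(1-K^{-1/2})\pi$. OWA's guarantee therefore lies between $\alpha_0(1-K^{-1/2})$ and $\alpha_0$.

**Definition 1.** *(Loss)* Let $\alpha^*(K,s)$ be the supremum of the ratios of algorithms that make at most $s$ switches in expectation on every instance. The optimal loss is $\Delta(K,s)=1-\alpha^*(K,s)/\alpha_0$.

**Definition 2.** *(Balance)* Let $p^*$ maximize $F$ over probability vectors, and let $\sigma=1-\alpha_0/F(p^*)$. The profile is *balanced* if $\sigma=0$.

If all lower bounds are zero, then $F(p)=\min_lp_l$, so the profile is balanced and $\alpha_0=1/L$. Identical intervals are balanced by symmetry and concavity.

## 4 REFLECTED WORKER ASSIGNMENT (RWA) ALGORITHM DESIGN

RWA lays the tasks consecutively on $[0,1]$. Task $t$ occupies an interval $J_t$ of length $\overline m_t/K$, on which we set $\mu_l(x)=m_{t,l}/\overline m_t$. Thus $\pi\cdot\mu(x)=1$. For the analysis, any unused final interval has $\mu_l=1$ for all $l$. We add an idle worker $0$ with $\mu_0=0$, whose coordinate $F$ ignores.

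A *route* consists of a random worker $\lambda(x)\in\{0,\dots,L\}$ and a random weight $a(x)\in[0,1]$. Its restriction to $J_t$ depends only on the means of tasks $1,\dots,t$ and on internal randomness. Its *load* and *coverage* are
$$\int_0^1a(x)\mu_{\lambda(x)}(x)\,dx\qquad\text{and}\qquad y_l(x)=\mathbb E\big[a(x)\mathbf 1\{\lambda(x)=l\}\big].$$

### 4.1 PLANNING PHASE

RWA chooses a piecewise constant probability vector $p(x)$ on $\{0,\dots,L\}$, called the *plan*, and an interval $I$, called the *window*. The basic version uses $p=\pi$, $a=1$ and a single window. Appendices C and D refine these choices.

### 4.2 ROUTING PHASE

RWA starts with $Z$ uniform on $I$ and an independent worker $\lambda\sim p$. Put
$$d_l=\mu_l-p\cdot\mu,\qquad h=\sum_lp_ld_l^+=\sum_lp_ld_l^-,$$
where $d^\pm=\max\{\pm d,0\}$. The state evolves as follows.

1. The point $Z$ moves with velocity $d_\lambda$.
2. When $Z$ hits the top of $I$, the new worker is $l$ with probability $p_ld_l^-/h$.
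3. When $Z$ hits the bottom, the new worker is $l$ with probability $p_ld_l^+/h$.
4. When the plan changes, $\lambda$ is updated by a maximal coupling of the old and new plans, independently of $Z$.

### 4.3 ACCEPTANCE PHASE

We use the following published result.

**Fact 1.** [Alaei et al., 2013] *Suppose boxes arrive with independent costs in $[0,1]$ whose means sum to at most $K$. Each cost distribution is revealed on arrival, and each cost is revealed on opening. There is an online rule that opens every box with probability exactly $1-K^{-1/2}$ and never spends more than $K$.*

Suppose the route always has load at most $1+\beta$. RWA presents task $t$ to this rule as a box. If the box is opened, RWA draws $X_t$ uniformly from $J_t$ and assigns the task to $\lambda(X_t)$ with probability $a(X_t)/(1+\beta)$. If no real worker is assigned, the box costs zero. The distribution given to the rule is that of this cost, conditional on the route.

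## 5 THEORETICAL ANALYSIS

Complete proofs are in the appendices. The lower bounds also apply to algorithms with a hard cap of $s$ switches.

### 5.1 COMPETITIVE RATIO OF THE RWA ALGORITHM

**Lemma 1.** *(Acceptance) Suppose a route has load at most $1+\beta$ almost surely, and $F(y(x))\ge(1-\varepsilon)\alpha_0$ for all $x$, where $\beta,\varepsilon\ge0$. Then RWA has loss at most $\varepsilon+\beta+K^{-1/2}$. On every run, it switches no more often than $\lambda$ changes.*

**Lemma 2.** *(Reflection) During a routing phase, $(\lambda(x),Z(x))$ has law $p(x)\otimes\mathrm{Unif}(I)$ at every $x$. Moreover,*
$$\int(\mu_\lambda-p\cdot\mu)\,dx=Z(\mathrm{end})-Z(\mathrm{start}).$$
*The expected number of changes of $\lambda$ is at most*
$$\frac1{|I|}\int\sum_lp_l|\mu_l-p\cdot\mu|\,dx+\mathrm{TV}(p),$$
*where $\mathrm{TV}(p)$ sums the total variation distances at the jumps of $p$.*

Both lemmas are proved in Appendix A. We use two bounds on the integrand:
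$$\sum_lp_l|\mu_l-p\cdot\mu|\le2\sum_lp_l|\mu_l-z|\quad(z\in\mathbb R),\qquad \sum_l\pi_l|\mu_l-1|\le2(1-1/L).\tag{1}$$
The first is the triangle inequality. In the second, the sum equals $2\sum_l\pi_l(1-\mu_l)^+$, and at least one $\mu_l$ is at least $1$.

**Theorem 1.** *(Competitive Ratio) For every profile and every $s>0$,*
$$\Delta(K,s)\le\frac{2(1-1/L)}s+K^{-1/2}.$$

*Proof.* Use $p=\pi$, $a=1$ and $|I|=2(1-1/L)/s$. By Lemma 2 and (1), the coverage is $\pi$, the load is at most $1+|I|$, and the expected number of changes is at most $s$. Apply Lemma 1. □

### 5.2 TIGHTNESS FOR BALANCED PROFILES

**Theorem 2.** *(Switching Lower Bound) There is an absolute constant $c_0>0$ such that, for every balanced profile and all $s\ge0$,*
$$\Delta(K,s)\ge c_0\Big(\frac1{s+1}+K^{-1/2}\Big).$$

*Proof.* (Sketch of Proof) Balance lets the adversary make every rejection costly. It then splits the tasks into $\Theta((s+1)^2)$ blocks and randomizes which workers are expensive in each. The resulting fluctuation is too large for $s$ switches to correct. See Appendix B. □

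### 5.3 THE SHARP CONSTANT FOR RANKED WORKERS

Call an instance *ranked* if $m_{t,1}\ge\dots\ge m_{t,L}$ for every $t$, as with models ordered by size. Let $\Delta_{\rm rk}$ be the optimal loss on ranked instances, and let $\kappa=2\ln2-1\approx0.386$.

**Theorem 3.** *(Sharp Constant) Suppose all reward lower bounds are zero. There is an absolute constant $C$ such that, for all $L\ge2$, $K\ge1$ and $s\ge1$,*
$$\frac{\kappa(1-1/L)}{s+C}\le\Delta_{\rm rk}(K,s)\le\frac{\kappa(1-1/L)}s+Cs^{-6/5}+K^{-1/2}.$$

*Proof.* (Sketch of Proof) The adversary keeps one worker expensive, but may make all workers equally expensive at any time. The algorithm must therefore keep its expected overspending small enough for future rejections to repair. This confines it, in effect, to a shrinking window, which it must cross repeatedly. RWA attains the bound by using that window. See Appendix C. □

### 5.4 UNBALANCED PROFILES

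Call a profile *regular* if some $v\in\mathcal U$ with $\pi\cdot v=\alpha_0\|v\|$ has every coordinate positive and different from $\pi\cdot v$.

**Theorem 4.** *(Exponential Regime)*

1. *If $\sigma>0$, then $\Delta(K,s)\le4\cdot2^{-\sigma^2s/(260L)}+K^{-1/2}$.*
2. *If the profile is regular, then $\Delta(K,s)\ge e^{-C_{\mathcal U}(s+1)}$ for all $K$ and $s$, where $C_{\mathcal U}$ depends only on the profile.*
3. *Lebesgue-almost every profile is unbalanced and regular.*

*Proof.* (Sketch of Proof) RWA uses epochs of halving length. In each epoch, it can either cancel its previous rounding error or save enough budget to finish. For the lower bound, the adversary keeps the remaining number of tasks uncertain at every scale. See Appendix D. □

**Corollary 1.** *(Number of Switches) Fix a profile and let $K\to\infty$. The expected number of switches needed for loss at most $2K^{-1/2}$ is $\Theta(\sqrt K)$ if the profile is balanced. It is $O(\log K)$ if the profile is unbalanced, and $\Theta(\log K)$ if it is also regular.*

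This follows directly from Theorems 1, 2 and 4.

### 5.5 MEAN COSTS KNOWN IN ADVANCE

**Theorem 5.** *(Two Switches) If all means $m_{t,l}$ are known in advance, then for every profile some algorithm has ratio at least $\alpha_0(1-K^{-1/2})$ and switches at most twice on every run.*

The proof is in Appendix E.

## 6 CONCLUSION

Retaining the order of OWA's loss takes $\Theta(\sqrt K)$ expected switches for balanced profiles and $\Theta(\log K)$ for almost all profiles. Two questions remain. We have not shown that the online upper bounds hold under a hard cap on switches. For zero reward lower bounds without a cost ranking, Theorems 1 and 3 place the leading constant between $2\ln2-1$ and $2$, and we do not know its value.

## A PROOF OF LEMMAS 1–2

### A.1 LEMMA 1

Condition on the route. The box costs are independent, and the law of box $t$ is known when task $t$ arrives. Its mean is $\frac K{1+\beta}\int_{J_t}a\mu_\lambda\,dx$. These means sum to at most $K$, so Fact 1 applies.

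The decision to open box $t$ precedes the draw of $X_t$. Hence the vector of probabilities that the workers complete task $t$ is
$$\frac{1-K^{-1/2}}{1+\beta}\cdot\frac1{|J_t|}\int_{J_t}y(x)\,dx.$$
By concavity and homogeneity of $F$, the expected reward from task $t$ is at least $(1-\varepsilon-\beta-K^{-1/2})\alpha_0\|u_t\|$. The points $X_t$ are increasing, so each switch requires a separate change of $\lambda$. □

### A.2 LEMMA 2

The integral identity holds by construction. Rule 4 carries the old product law to the new one, and it changes the worker with probability equal to the total variation distance.

It remains to consider a stretch on which $p$ and $\mu$ are constant. If $h=0$, the state almost surely does not move. Otherwise, start from the product law and consider a time step shorter than $|I|/\max_l|d_l|$. At most one boundary hit occurs during this step.

States reached without a hit have the transported density $p_l/|I|$. Throughout the step, probability mass reaches the top at rate $h/|I|$. A fraction $p_ld_l^-/h$ of it leaves with worker $l$, at speed $d_l^-$. It therefore fills the part of the window vacated by that worker, again with density $p_l/|I|$. The bottom is symmetric.

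Thus the product law is invariant, and hits occur at expected rate $2h/|I|=\sum_lp_l|d_l|/|I|$. □

## B PROOF OF THEOREM 2

### B.1 CONVENTIONS FOR ALL LOWER BOUNDS

Fix an algorithm with ratio $(1-\varepsilon)\alpha_0$, where $0<\varepsilon\le1$, and at most $s$ expected switches. Both guarantees also hold on average over random instances.

The *current worker* is the worker most recently assigned a task, or worker $1$ if there is none. Let $N$ count its changes, so $\mathbb EN\le s+1$. Let $R$ count the tasks that are not completed.

Unless stated otherwise, we specify only the means $m\in(0,1)$ and use independent $\mathrm{Beta}(Mm,M(1-m))$ costs with $M$ large. The benchmark is then $\sum_t\|u_t\|$.

Let $\Lambda$ be the sum of the mean costs of the completed assignments, divided by $K$. Their realized costs sum to at most $K$. Therefore
$$\mathbb E(\Lambda-1)^+\le\frac1K\sum_{t,l}\mathbb E|r_{t,l}-m_{t,l}|=o(1).\tag{2}$$
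In the lower bound proofs, $o(1)$ refers to $M\to\infty$ with all other parameters fixed.

### B.2 THE HARD INSTANCES

**Rewards.** By balance and the minimax theorem, there is a probability vector $z$ with $\sum_lz_lv^l_j/\|v^l\|\le\alpha_0$ for every $j$. Draw the reward vectors independently, choosing $v^l$ with probability proportional to $z_l/\|v^l\|$. Then $\mathbb Eu_{t,j}\le\alpha_0\mathbb E\|u_t\|$.

Whether worker $j$ completes task $t$ is independent of $u_t$. For fixed $T$, competitiveness therefore implies
$$\mathbb ER\le\varepsilon T.\tag{3}$$

**The switching term.** Let $n=\lceil112(s+1)\rceil^2$. Let $T\ge2K$ be a multiple of $n$, and split the tasks into $n$ equal blocks. Define a vector $b$ with $\lfloor L/2\rfloor$ entries equal to $1$ and all other entries equal to $-\lfloor L/2\rfloor/\lceil L/2\rceil$. Then $\sum_lb_l=0$ and $\frac12\le|b_l|\le1$.

In block $j$, worker $l$ has mean $\frac KT(1+\xi_jb_l/2)$, where the $\xi_j$ are independent uniform signs. The budget assumption holds with equality.

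Let $\lambda_j$ be the current worker just before block $j$, and put $Q=\sum_j\xi_jb_{\lambda_j}$. Each $\xi_j$ is independent of the history before its block. Expanding moments gives $\mathbb EQ=0$, $\mathbb EQ^2\ge n/4$ and $\mathbb EQ^4\le3n^2$. By Hölder's inequality,
$$\mathbb EQ^+=\frac12\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{2(\mathbb EQ^4)^{1/2}}\ge\frac{\sqrt n}{28}.\tag{4}$$

Charge every task, completed or not, its mean cost under the current worker, divided by $K$. A block with no change is charged $(1+\xi_jb_{\lambda_j}/2)/n$. Changes within a block lower this charge by at most $1/n$. The total charge is at most $\Lambda+3R/(2T)$. Hence
$$\frac{Q^+}{2n}\le\frac Nn+\frac{3R}{2T}+(\Lambda-1)^+.$$
Taking expectations and letting $M\to\infty$ gives
$$\frac32\varepsilon\ge\frac1{56\sqrt n}-\frac{s+1}n\ge\frac1{112\sqrt n}.$$
Thus $\varepsilon=\Omega(1/(s+1))$.

**The budget term.** Take $T=2K$ and give every worker the cost law $\mathrm{Beta}(2,2)$. We may presample one cost $r_t$ for whichever worker receives task $t$. Costs are at most $1$, so $R\ge(\sum_tr_t-K)^+$. The moment inequality in (4) gives $\mathbb ER=\Omega(\sqrt K)$. By (3), $\varepsilon=\Omega(K^{-1/2})$.

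Averaging the two bounds proves the theorem. □

## C PROOF OF THEOREM 3

Write $\nu=\sqrt{1-x}$ and define
$$I(x)=[-2(1+\nu),\,2\nu(1+\nu)]\subseteq[-4,4].$$
Then
$$|I(x)|=2(1+\nu)^2,\qquad\int_0^1\frac{dx}{(1+\nu)^2}=\int_0^1\frac{2\nu\,d\nu}{(1+\nu)^2}=\kappa.\tag{5}$$
A uniform variable $B$ on $I(x)$ satisfies $\mathbb EB=-x$ and $\mathbb EB^+=1-x$.

### C.1 LOWER BOUND

We use the conventions of Appendix B.1 and run the algorithm with all rewards equal to zero. On every ranked cost sequence,
$$\Pr\{\text{worker }l\text{ completes task }t\}\ge(1-\varepsilon)/L.\tag{6}$$
Indeed, making $u_{t,l}$ the only positive reward does not affect any decision up to and including task $t$. In particular, each task is uncompleted with probability at most $\varepsilon$.

**The instances.** Fix $\theta\in[\frac12,1)$ and an integer $n>LK$. The main instance has $n$ tasks. Worker $1$ has mean $\frac Kn(1+\theta(L-1))$, and every other worker has mean $\frac Kn(1-\theta)$. Branch $j$ agrees with the main instance for $j$ tasks and then has $n-j$ tasks with all means $K/n$. All these instances are ranked and satisfy the budget assumption.

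At $x=j/n$, let $x+\varepsilon w(x)$ be the contribution of the first $j$ tasks to $\Lambda$ in the main instance. Interpolate $w$ linearly. By (6), $\mathbb Ew(x)\ge-x$.

In branch $j$, let $R_j$ count the uncompleted tasks after task $j$. Then $\Lambda=1+\varepsilon w(j/n)-R_j/n$ and $\mathbb ER_j\le\varepsilon(n-j)$. Together with (2), this gives
$$\mathbb Ew(x)^+\le\nu^2+o(1),\qquad\mathbb Ew(x)^-=\mathbb Ew(x)^+-\mathbb Ew(x)\le1+o(1).\tag{7}$$
By convexity, these bounds extend from the grid to all $x$, uniformly.

**The potential.** For $x<1$, let $\psi(x,\cdot)$ be the triangular density on $I(x)$ with mode $0$:
$$\psi(x,w)=\frac1{(1+\nu)^2}\Big(1-\frac{w^-}{2(1+\nu)}-\frac{w^+}{2\nu(1+\nu)}\Big)^+\le1.$$
Dropping the outer positive part and using (7) gives $\mathbb E\psi(x,w(x))\ge\frac1{2(1+\nu)^2}-o(1)/\nu$. Since $1/\nu$ is integrable, (5) yields
$$\mathbb E\int_0^1\psi(x,w(x))\,dx\ge\kappa/2-o(1).\tag{8}$$

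Let $\Psi(x,\cdot)$ be the distribution function of $\psi(x,\cdot)$. Write $I(x)=[-i_-,i_+]$. On the negative and positive parts of this interval, $\Psi$ equals
$$\frac{(w+i_-)^2}{i_-(i_-+i_+)}\qquad\text{and}\qquad1-\frac{(i_+-w)^2}{i_+(i_-+i_+)},$$
respectively. Its derivatives in $i_-$ and $i_+$ are bounded, because $i_-\ge2$ and $0\le i_+-w\le i_+$ in the second formula. Hence $|\partial_x\Psi|=O(1/\nu)$, with an absolute constant.

**Counting crossings.** Set $\omega=1/(\theta(L-1))$ while the current worker is $1$, and $\omega=-1/\theta$ otherwise. During a completed task, $\varepsilon\omega w'=1$. During an uncompleted task, $\varepsilon w'=-1$, so $|\varepsilon\omega w'|\le2$. Therefore
$$\psi\le\varepsilon\omega\Big(\frac d{dx}\Psi(x,w(x))-\partial_x\Psi\Big)+3\cdot\mathbf 1\{\text{task uncompleted}\}.$$

The two values of $\omega$ alternate, so each occupies at most $N/2+1$ maximal intervals. On each such interval, $\Psi(x,w(x))$ has net change at most $1$ in absolute value. Integrating gives
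$$\int_0^1\psi\,dx\le\varepsilon\Big(\frac N2+1\Big)\frac L{\theta(L-1)}+O(\varepsilon)+\frac{3R}n.$$
Take expectations, and use (8), $\mathbb EN\le s+1$ and $\mathbb ER\le\varepsilon n$. Letting $M\to\infty$ and then $\theta\to1$ gives $\kappa(1-1/L)\le\varepsilon(s+C)$. □

### C.2 UPPER BOUND

Fix an integer $n$ and $0<\varepsilon\le1/(5n)$. Put $x_k=k/n$, and let epoch $k$ be $[x_{k-1},x_k]$. We maintain a random variable $W_k$, starting from $W_0=0$, such that
$$-4-x_k\le W_k\le4,\qquad\mathbb EW_k=-x_k,\qquad\mathbb EW_k^+\le1-x_k.\tag{9}$$
These conditions are preserved under convex combinations, and a uniform variable on $I(x_k)$ satisfies them. The law of $W_k$ will depend only on the means seen by time $x_k$, so it is available to the algorithm.

**Rejections.** In epoch $k$, set
$$\rho=1+\frac{W_{k-1}^+-\mathbb EW_{k-1}^+}{1-x_{k-1}},\qquad a=1-\varepsilon\rho,\qquad A=W_{k-1}-\rho/n.$$
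Then $\mathbb E\rho=1$ and
$$\frac{W_{k-1}^+}{1-x_{k-1}}\le\rho\le1+\frac{W_{k-1}^+}{1-x_{k-1}}\le5n.$$
It follows that $A^+\le W_{k-1}^+\frac{n-k}{n-k+1}$ and $-W_{k-1}^--1/n\le A\le W_{k-1}$. So $A$ satisfies (9) at index $k$.

Draw $B$ uniformly from $I(x_k)$, independently of the past. Then $|B-A|\le9$ and $\mathbb E(B-A)=0$.

**Transfer.** Let $e_l=\frac1L\operatorname{sign}(\frac{L+1}2-l)$. Since the instance is ranked, $e\cdot\mu=\sum_l\pi_l|\mu_l-z|$ for a median $z$ of $\mu_1,\dots,\mu_L$.

Conditionally on the past and on $B$, start a routing phase with plan
$$p=\pi+\frac{B-A}{9n}\,e$$
and a window of length $\varepsilon/n^2$. Stop when $\int e\cdot\mu\,dx$ reaches $9n\varepsilon$ or the epoch ends. Let $\theta\in[0,1]$ be the fraction of this target reached. Both $\theta$ and the stopping time depend only on the means.

In this phase, $\int\mu_\lambda\,dx$ equals the duration plus $\varepsilon\theta(B-A)$, up to an error of $\varepsilon/n^2$. Since $p\le2\pi$, the integrand in Lemma 2 is at most $4e\cdot\mu$ by (1). The phase therefore makes at most $36n^3$ changes in expectation.

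**Holding.** If no time remains in the epoch, put $W_k=(1-\theta)A+\theta B$.

Otherwise $\theta=1$. Route with plan $\pi$ and window $\varepsilon I(x_k)$ for the rest of the epoch, starting from $Z=\varepsilon B$ and a fresh uniform worker. Put $W_k=Z(x_k)/\varepsilon$. The starting state has the product law and is independent of $W_{k-1}$. By Lemma 2, $W_k$ is uniform on $I(x_k)$, and the worker at each time of this phase is uniform and independent of $\rho$.

In both cases, (9) holds.

**Load.** Let $D=\int\mu_\lambda\,dx$ over the epoch. In both cases,
$$|D-1/n-\varepsilon(W_k-A)|\le\varepsilon/n^2.$$
In particular, $D\ge1/n-10\varepsilon$. Using $A+\rho/n=W_{k-1}$ and $\rho\le5n$, we obtain
$$(1-\varepsilon\rho)D\le\frac1n+\varepsilon(W_k-W_{k-1})+\frac\varepsilon{n^2}+50n\varepsilon^2.$$
By (9), $W_n\le0$ almost surely. The total load is therefore at most $1+\varepsilon/n+50n^2\varepsilon^2$.

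**Coverage.** During a transfer, $\mathbb Ep_l=1/L$ and $p_l\le(1+1/n)/L$. Hence
$$y_l=\mathbb E[(1-\varepsilon\rho)p_l]\ge\frac{1-\varepsilon(1+1/n)}L.$$
During holding, $y_l=(1-\varepsilon)/L$. By Lemma 1, the loss is at most
$$\varepsilon(1+2/n+50n^2\varepsilon)+K^{-1/2}.$$

**Switches.** Each epoch has at most two restarts. The function $(1+\nu)^{-2}$ is increasing in $x$ and at most $1$. By (1) and (5), the expected number of changes is at most
$$38n^4+\sum_{k=1}^n\frac{2(1-1/L)}{n\varepsilon|I(x_k)|}\le38n^4+\frac{(1-1/L)(\kappa+1/n)}\varepsilon.$$

Take $n=\lceil s^{1/5}\rceil$ and $\varepsilon=\kappa(1-1/L)(1+C_0/n)/s$. Note that $n^4=O(s/n)$. For a sufficiently large absolute constant $C_0$, the count is at most $s$ and $\varepsilon\le1/(5n)$, once $s$ exceeds an absolute constant. The loss then has the claimed form. Smaller values of $s$ are covered by increasing $C$. □

## D PROOF OF THEOREM 4

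### D.1 UPPER BOUND

Let $q=(1-\sigma)p^*$, with the remaining mass $\sigma$ on the idle worker. Then $F(q)=\alpha_0$. Put $\chi=\sigma^2/(64L)$ and $a=1$.

We run at most $n$ consecutive epochs. Epoch $k$ has length $\tau_k=2^{-k}$ and is one routing phase, with a fresh initial state and a window of length $\chi\tau_k$. Let $E_k=Z(\mathrm{end})-Z(\mathrm{start})$ be its error, with $E_0=0$. Lemma 2, applied conditionally on the past, gives $\mathbb EE_k=0$ and $|E_k|\le\chi\tau_k$.

**The plan.** Write $\tau=\tau_k$. Integrating from the start of the epoch, define
$$Y=\int(p^*-\pi)\cdot\mu\,dx,\qquad G=\int(\pi-q)\cdot\mu\,dx=\sigma\cdot(\text{time elapsed})-(1-\sigma)Y.$$
Set $b=-2E_{k-1}/(\sigma\tau)$ and $\theta=\min\{\frac12,G^+/(\sigma\tau)\}$. Use the plan
$$p=\pi+b\,\mathbf 1\{Y\text{ has not yet reached }\sigma\tau/2\}\,(p^*-\pi)+\theta(q-\pi).$$
To make it piecewise constant, replace $\theta$ by its average on each intersection of a task interval with the epoch. Since $G$ is linear there, this preserves $\int\theta\,dG$ and does not increase the variation of $\theta$.

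We have $|b|\le4\chi/\sigma\le1/(16L)$ and $\theta\le\frac12$, so $p$ is a probability vector. Only $b$ is random, and $\mathbb Eb=0$. The coverage is therefore $(1-\theta)\pi+\theta q$, at which $F\ge\alpha_0$.

**Load.** Let $Y^*=\sigma\tau/2$ if $Y$ reaches that level in the epoch. Otherwise, let $Y^*$ be the final value of $Y$. Since $Y'\ge-1$, we have $|Y^*|\le\tau$. The load of the epoch is
$$\tau+bY^*-S+E_k,\qquad S=\int_0^{G(\mathrm{end})}\min\Big\{\frac12,\frac{g^+}{\sigma\tau}\Big\}\,dg\ge0.$$
There are two cases, and which one occurs depends only on the means.

*Case 1: $Y$ reaches $\sigma\tau/2$.* Then $bY^*=-E_{k-1}$. By induction, the cumulative load exceeds the elapsed time by at most $E_k$. We continue to the next epoch.

*Case 2: it does not.* Then $G(\mathrm{end})\ge\sigma\tau/2$, so $S\ge\sigma\tau/8$. We finish the remaining time, which is $\tau$, with plan $\pi$ and a window of length $\chi\tau$. The total load is at most
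$$1+2\chi\tau+\frac{4\chi\tau}\sigma+\chi\tau-\frac{\sigma\tau}8+\chi\tau\le1.$$

If all $n$ epochs fall under Case 1, we finish in the same way with a window of length $\chi\tau_n$. The total load is then at most $1+2\chi\tau_n\le1+2^{-n}$.

**Switches.** In each epoch, $\int p\cdot\mu\,dx\le2\tau$. By (1) with $z=0$, boundary hits contribute at most $4/\chi$ expected changes. Since $|G'|\le L$, we have $\mathrm{TV}(p)\le1+L/\sigma$. Including the restart, each epoch makes at most $260L/\sigma^2$ changes in expectation. The final phase obeys the same bound.

Take $n=\lfloor\sigma^2s/(260L)\rfloor-1$ and apply Lemma 1. If $n<1$, the claimed bound is at least $1$ and holds trivially. □

### D.2 LOWER BOUND

We use the conventions of Appendix B.1. Let $v$ witness regularity, and put $g=v/(\pi\cdot v)$. Choose rationals $0<\eta_1<\eta_2<\min_lg_l<1$, and define
$$D=\frac{\max_l|g_l-1|}{1-\eta_2},\qquad\Gamma=\min_l|g_l-1|\Big(\frac1{1-\eta_2}-\frac1{1-\eta_1}\Big)>0.$$
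Fix a rational $r\in(0,1)$ with $\Gamma(1-r)>4Dr$, and let $n=\lceil4(s+1)\rceil$.

**The instance.** Every task has reward vector $v$. A task of type $i\in\{1,2\}$ has means $\frac KH(g_l-\eta_i)$.

Stage $k\le n$ has an independent uniform type $i$ and contains $H(1-r)r^{k-1}/(1-\eta_i)$ tasks. A final stage contains $Hr^n/(1-\eta_1)$ tasks of type $1$. Choose $H$ so that these counts are integers and all means are below $1$. Then $\sum_t\overline m_t=K$.

**A small loss forces precise spending.** Scale the rewards so that worker $l$ earns $g_l/H$. Let $\eta(t)$ be the parameter of the type of task $t$. The benchmark multiplied by $\alpha_0$ equals
$$\frac TH=1+\frac1H\sum_t\eta(t)\le\frac1{1-\eta_2}.$$
The algorithm earns $\Lambda+\frac1H\sum_{t\text{ completed}}\eta(t)$. Competitiveness and (2) therefore give
$$\mathbb E\big[|1-\Lambda|+\eta_1R/H\big]\le\frac\varepsilon{1-\eta_2}+o(1).$$

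Let $\lambda_t$ be the current worker after the decision on task $t$, and put $V=\frac1H\sum_t(g_{\lambda_t}-1)$. Then $1+V=\frac1H\sum_t(g_{\lambda_t}-\eta(t))$, which differs from $\Lambda$ by at most $\|g\|R/H$. Hence
$$\mathbb E|V|\le\frac{\|g\|}{\eta_1(1-\eta_2)}\,\varepsilon+o(1).\tag{10}$$

**Precise spending forces switches.** Let $V_k$ be the partial sum of $V$ through stage $k$. Then $|V-V_k|\le Dr^k$. On the event $\mathcal G=\{|V|\le Dr^n\}$, we thus have $|V_k|\le2Dr^k$ for every $k\le n$.

Condition on the history before stage $k$. If the current worker stayed unchanged, the two types would give values of $V_k$ differing by at least $\Gamma(1-r)r^{k-1}>4Dr^k$. With probability at least $\frac12$, the type drawn is therefore one for which staying would give $|V_k|>2Dr^k$. If such a type is drawn and $\mathcal G$ occurs, the worker changes in stage $k$. Summing over stages,
$$s+1\ge\mathbb EN\ge n\big(\tfrac12-\Pr\{\mathcal G^c\}\big).$$
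It follows that $\Pr\{\mathcal G^c\}\ge\frac14$, so $\mathbb E|V|\ge Dr^n/4$. Combining this with (10) and letting $M\to\infty$ gives $\varepsilon\ge e^{-C_{\mathcal U}(s+1)}$. □

### D.3 ALMOST EVERY PROFILE

Outside a null set of profiles, all lower bounds are positive, the $L$ numbers $\pi\cdot v^l/\overline u_l$ are distinct, and no $v^l$ has a coordinate equal to its mean.

Let $l$ minimize these numbers. Then $\alpha_0=\pi\cdot v^l/\overline u_l\ge\pi\cdot v^l/\|v^l\|\ge\alpha_0$, so $v^l$ witnesses regularity. Near $\pi$, the function $F$ is linear with gradient $v^l/\overline u_l$, whose coordinates are not all equal. Hence $\pi$ does not maximize $F$ over probability vectors, and the profile is unbalanced. □

## E PROOF OF THEOREM 5

We construct a route with $a=1$, coverage $\pi$, load exactly $1$ and at most two changes. The proof of Lemma 1 applies unchanged to a route computed in advance.

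Put $D_l=\int_0^1\mu_l\,dx-1$ and $D=\sum_lD_l^+=\sum_lD_l^-$. For each $l$ with $D_l=0$, use worker $l$ throughout with probability $1/L$. For each pair with $D_i>0>D_j$, select that pair with probability $(D_i-D_j)/(LD)$. These probabilities sum to $1$.

For a selected pair, define
$$w=\frac{-D_j}{D_i-D_j},\qquad f(x)=\frac{\int_0^x(\mu_i-\mu_j)}{D_i-D_j},\qquad\varphi(x)=\min\Big\{1,\max_{z\le x}f(z)\Big\}.$$
Draw $U$ uniformly from $[0,1]$. Use worker $i$ when the fractional part of $\varphi(x)+U$ is below $w$, and worker $j$ otherwise.

At every $x$, worker $i$ is used with conditional probability $w$. Summing over pairs gives coverage $1/L$ for every worker. Since $\varphi$ is nondecreasing from $0$ to $1$, there are at most two changes.

Almost surely, each change occurs at the first time $\varphi$ reaches some level in $(0,1)$. At those times $f=\varphi$, and the same holds at $0$ and $1$. The increments of $f$ over the intervals that use worker $i$ therefore sum to $w$. The load is
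$$1+D_j+w(D_i-D_j)=1.$$
Lemma 1 with $\varepsilon=\beta=0$ completes the proof. □
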